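\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{1.5mm}{3mm}\vspace{0.1in}}

\begin{document}
\title{Cutting routes at the midpoint and a short proof of the
  logarithmic mistake bound for online prediction of graph labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle\thispagestyle{empty}

\begin{abstract}
Fakcharoenphol and Kijsirikul showed that the labels of a connected
graph with $n$ vertices can be predicted online, efficiently, with
$O(\log n)$ mistakes per cut edge.  Their proof quotes a theorem on
low-congestion routing in trees.  We give a short self-contained proof
of both the routing theorem and the mistake bound.  After each route,
our algorithm deletes the edge at its midpoint and doubles the lengths
of its other edges.  The analysis is one inequality: neither of the two
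resulting trees is longer than the tree that was cut.

The proof needs no linearization of the graph, no recursive
decomposition and no vote among labelings, and it works for any set of
labels.  It gives the factor $\lceil\log_2 n\rceil$, which for every $n$
is the best factor that a deterministic algorithm can guarantee.
\end{abstract}

\section{Introduction}

We consider the following prediction game.  An algorithm is shown a
connected graph $G=(V,E)$ with $n$ vertices, whose labeling
$\ell:V\rightarrow L$ is hidden.  The label set $L$ is arbitrary.  In
round $i$ an adversary names a vertex $v_i$, the algorithm guesses its
label, and $\ell(v_i)$ is revealed.  We want to bound the number of wrong
guesses in terms of the size of
\[
cut(\ell)=\{(u,v)\in E:\ell(u)\neq\ell(v)\}.
\]
As in~\cite{FK08}, the first round is left out of all
counts.\footnote{Including it costs at most one more mistake.}

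The first bounds for this game came from the perceptron with a Laplacian
kernel~\cite{HPW05,HP07}.  They multiply the cut size by the largest
effective resistance in $G$, which can be $n-1$.  Fakcharoenphol and
Kijsirikul~\cite[Theorem~3]{FK08} gave an efficient algorithm with
$O(\log n)\cdot|cut(\ell)|$ mistakes.  In the same year Herbster, Lever
and Pontil~\cite{HLP08} obtained a logarithmic bound by turning the graph
into a line.  Their method gives the simplest complete proof that we know
of, and we compare it with ours in Section~\ref{sect:comparison}.

We keep the viewpoint of~\cite{FK08}, which treats prediction as online
routing.  Call a vertex {\em known} once its round is over.  In each round
$i\geq 2$, a routing algorithm must choose a path from $v_i$ to a known
vertex, without seeing later requests.  The {\em congestion} of an edge
is the number of chosen paths that contain it.  All the difficulty of the
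mistake bound lies in keeping the congestion logarithmic, and for this
step~\cite{FK08} cites Awerbuch and Azar~\cite{AA95} and Chalermsook and
Fakcharoenphol~\cite{CF05}.

Our contribution is a one-invariant proof of that step.
Section~\ref{sect:reduction} recalls why routing suffices.
Section~\ref{sect:mistake-bound} gives the routing algorithm and derives
the mistake bound
\[
\lceil\log_2 n\rceil\cdot|cut(\ell)|.
\]
None of our proofs uses an outside result.

\section{Reduction to routing}
\label{sect:reduction}

A routing algorithm yields a prediction algorithm: route $v_i$, and guess
the label of the known vertex at which the path ends.  The following
observation and its proof are from~\cite{FK08}.

\begin{theorem}
\label{thm:reduction}
If every edge has congestion at most $\alpha$, this prediction algorithm
makes at most $\alpha\cdot|cut(\ell)|$ mistakes.
\end{theorem}
\begin{proof}
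When a guess is wrong, the ends of its path have different labels, so the
path contains an edge of $cut(\ell)$.  Each such edge lies on at most
$\alpha$ paths.
\end{proof}

\section{Mistake bound}
\label{sect:mistake-bound}

The routing algorithm keeps a spanning forest $F$ of $G$ with a length on
each edge.  At the end of the first round, $F$ is any spanning tree and
all lengths are $1$.  A request for a known vertex gets the path with no
edges and changes nothing.  A request for a new vertex $v$ is served as
follows.

\begin{quote}
Route $v$ along the path $P$ in $F$ to the known vertex of its tree.\\
Delete from $F$ an edge of $P$ that contains the midpoint of $P$.\\
Double the length of every other edge of $P$.
\end{quote}

The midpoint is measured by the current lengths.  If it falls on a
vertex, either edge of $P$ at that vertex will do.

\begin{theorem}
\label{thm:routing}
For every connected graph with $n$ vertices and every sequence of
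requests, this online algorithm routes each request after the first to a
known vertex, and every edge has congestion at most
$\lceil\log_2 n\rceil$.
\end{theorem}
\begin{proof}
We claim that after each round, {\em every tree of $F$ has exactly one
known vertex and total length less than $n$}.  In particular, the path
$P$ is always well defined.

The claim holds after the first round.  Suppose that a new vertex $v$ in
the tree $C$ is routed along $P$ to $u$, and write $w(\cdot)$ for total
length before the update.  The deletion splits $C$ into two trees, one
with known vertex $u$ and the other with known vertex $v$.  Each of them
keeps a part of $P$ of length at most $w(P)/2$, and only that part is
doubled.  Its new total length is therefore at most
\[
\bigl(w(C)-w(P)\bigr)+2\cdot\frac{w(P)}{2}=w(C)<n.
\]
The other trees do not change, so the claim follows.

An edge being used for the $j$th time is in $F$ and has length $2^{j-1}$.
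By the claim $2^{j-1}<n$, that is, $j\leq\lceil\log_2 n\rceil$.
\end{proof}

Finding the spanning tree takes linear time.  Each request needs one
search of a tree and a constant number of passes along $P$, and all
lengths are integers below $n$.  Theorems~\ref{thm:reduction}
and~\ref{thm:routing} thus give the main theorem of~\cite{FK08}, with an
explicit constant.

\begin{theorem}
\label{thm:main}
There is a deterministic prediction algorithm that, for every connected
graph $G=(V,E)$ with $n$ vertices, every labeling $\ell:V\rightarrow L$
and every sequence of requests, makes at most
\[
\lceil\log_2 n\rceil\cdot|cut(\ell)|
\]
mistakes after the first round.  It takes $O(n+|E|)$ time to start and
$O(n)$ time per round.
\end{theorem}

The factor cannot be lowered for any $n\geq2$.  To see this, we count
exactly in the binary search argument mentioned in~\cite{FK08}.  Suppose
that a deterministic algorithm makes at most $\alpha\cdot|cut(\ell)|$
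mistakes for every labeling of the line $1,\ldots,n$ by $\pm1$.  The
adversary reveals $\ell(1)=+1$ and asks for $n$.  The algorithm must guess
$+1$, since it may not err on a constant labeling, and the adversary
answers $-1$.

From then on, let $a$ be the largest known vertex labeled $+1$ and $b$ the
smallest labeled $-1$.  While $b-a\geq2$, the adversary asks for
$\lfloor(a+b)/2\rfloor$ and contradicts the guess, leaving a gap of at
least $\lfloor(b-a)/2\rfloor$.  This lasts at least
$\lfloor\log_2(n-1)\rfloor$ rounds, and all the answers agree with a
labeling that has one cut edge.  Hence
$\alpha\geq1+\lfloor\log_2(n-1)\rfloor=\lceil\log_2 n\rceil$.  By
Theorem~\ref{thm:reduction}, the congestion bound in
Theorem~\ref{thm:routing} is also optimal among deterministic algorithms.

\subsection{Comparison to previous proofs}
\label{sect:comparison}

Below, $k$ stands for $|cut(\ell)|$.

\begin{itemize}
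\item
Fakcharoenphol and Kijsirikul~\cite{FK08} prove
Theorem~\ref{thm:reduction} and take a congestion bound of $O(\log n)$
from~\cite{AA95,CF05}.  Theorem~\ref{thm:routing} replaces that citation.
We know the results of~\cite{AA95,CF05} in the form quoted
in~\cite{FK08}, and have not compared our argument with their original
proofs.

\item
Herbster, Lever and Pontil~\cite{HLP08} list the vertices of a spanning
tree in depth-first order to form a line, the {\em spine}.  They show that
this at most doubles the cut, and they analyze the nearest neighbor rule
on a line by identifying it with a Halving algorithm.  The spine is also
the basis of later work~\cite{CGVZ13,HR19}.

Their argument can be shortened by replacing the Halving algorithm with a
direct count: a mistake between two known vertices halves the gap between
the known vertices around some cut edge.  Even then the proof has two
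stages.  It builds a second graph and transfers the cut to it, at the
cost of a factor of two.  It then solves the problem on a line, where the
two end gaps also have to be dealt with.

Our proof is a relative of this gap-halving count, but it applies to the
tree itself.  The first stage disappears, and the second becomes one
inequality with no cases.  Branching needs no attention because
everything off the route is covered by the term $w(C)-w(P)$.  The spine
retains two advantages that go beyond the theorem of~\cite{FK08}: it has
faster implementations, and for $1\leq k\leq n$ it gives the finer bound
$O(k\log(n/k)+k)$.

\item
A standard alternative is a weighted form of the Halving algorithm
(see~\cite{Littlestone88}).  For two labels, give weight $n^{-j}$ to each
labeling that cuts $j$ edges of a spanning tree, and follow the weighted
majority of the consistent labelings.  The mistake count is short.
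However, the vote is over exponentially many labelings, so efficiency
needs a separate sum-product computation (see~\cite{HPV12}), and an
unbounded label set needs a different weighting.  This approach does not
give the routing theorem.

\item
Cesa-Bianchi, Gentile and Vitale~\cite{CGV09} also work directly on a
tree.  For two labels, their algorithm is optimal up to a constant factor
on every tree.  This is a finer kind of guarantee than ours, and it takes
a longer analysis.

\item
Lengths that grow exponentially with the load are a standard tool in
online routing~\cite{AAFPW97}, as are doubled weights in online
learning~\cite{Littlestone88}.  What we have not seen elsewhere is the
pairing of doubling with deletion at the midpoint, so that the half of
the route that a tree loses pays for doubling the half that it keeps.
\end{itemize}

\section{Open questions and discussions}

Only edges of the initial spanning tree carry routes, so
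Theorem~\ref{thm:main} holds with the cut restricted to that tree.  The
random spanning trees of~\cite{CGV09} can therefore be used with our
algorithm as well.

Our analysis bounds the congestion of each edge separately and gains
nothing when a route crosses several cut edges.  Does the midpoint rule,
or an equally simple variant, also achieve $O(k\log(n/k)+k)$ mistakes?
The factor $\lceil\log_2 n\rceil$ is exact for lines but not for every
tree.  It would be interesting to know whether a similar invariant gives
the least possible congestion on each given tree.

\end{document}
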